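# Sharp Limits on Imputation in a Geospatial Functional Model with Exponential Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Zhu, Dai and Hobbs (2021) impute missing OCO-2 spectra by kriging principal component scores, and report smaller errors than linear interpolation along the satellite track. We determine how large such a gain can be. We consider planar fields whose covariance is a matrix-valued mixture of exponentials, with footprint-specific errors and quadratic loss for the measured spectrum. Across a gap perpendicular to the track, linear interpolation with weights $\lambda_1,\lambda_2$ has at most $1+\lambda_1^2+\lambda_2^2$ times the risk of any affine predictor, and of any predictor when the data are Gaussian. The constant is attained on every such design. Averaged over $g$ equally spaced missing soundings, the exact constant is $(5g+4)/(3g+3)$, so the root mean squared error can fall by less than 22.6%. For arbitrary planar designs with constant mean and common error covariance, a covariance-free rule using at most two observations is within a factor 2 of optimal cokriging, and no procedure has a better guarantee. A factor 2 also bounds the gain over weighted nearest-neighbor land fraction estimation, for Gaussian data in a high-contrast limit under a geometric condition. The proofs bound the kriging variance through the integral geometry of the inverted design.

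*Keywords:* Crofton Formula, Kriging, Oracle Inequality, Remote Sensing Data, Screening Effect, Spectral Unmixing.

## 1 Introduction

The Orbiting Carbon Observatory-2 (OCO-2) measures radiance spectra from which atmospheric carbon dioxide is retrieved. Many soundings are lost to clouds, and coastal soundings mix land and water in uncertain proportions. Chang et al. (2021) address both problems with a geospatial functional model. They extract functional principal components, fit exponential variograms to the scores, and predict by kriging. In validation they delete between one and eight consecutive cross-tracks and compare their imputations with linear interpolation within each footprint. Kriging wins this comparison. The experiment cannot tell us how much more could be won by cokriging all wavelengths, estimating parameters better, or using a nonlinear method.

Kriging of spatial functional data has been developed by Liu et al. (2017) and Zhang and Li (2022), among others. Comparisons between spatial predictors also have a long history. Stein (1999) treats asymptotic efficiency under a misspecified covariance. Zhang and Cai (2015) and Chen et al. (2026) compare cokriging with kriging, and Bevilacqua and Araya (2026) compare nonlinear with linear prediction under infill. Lee and Owen (2018) show that a rescaled kriging predictor loses at most a factor 2, but their predictor uses all the data and the true covariance.

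Two lines of work come closest to our question. Cover (1968) showed that $k$-nearest-neighbor regression has $1+1/k$ times the Bayes risk in the limit where the neighbors converge to the target. That limit removes the error due to spatial variation, which matters across a gap. The screening effect (Stein, 2002, 2011) concerns this second error, and gives conditions under which distant observations become asymptotically negligible. On a line, the noise-free exponential model is Markov, so two neighbors screen off all the others. In the plane they do not. To our knowledge, no sharp finite-sample bound on the cost of using only those two neighbors has been given.

We obtain such bounds when the covariance is a mixture of exponentials, a class containing the model fitted by Chang et al. For a gap perpendicular to the track, we find the exact worst-case advantage of optimal cokriging over linear interpolation in predicting the measured spectrum. The worst case is pure noise, so spatial dependence in this class never increases the relative advantage of kriging. For a gap of arbitrary shape, with constant mean and common error covariance, we give a two-point rule with the best possible guarantee among all procedures. For land fractions under Gaussianity and high contrast, and with a condition on the layout, spatial prediction gains at most a factor 2 over a weighted nearest-neighbor estimator. Weighting the wavelengths can gain an arbitrary factor.

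Our proofs use Chentsov's (1957) construction of Lévy's Brownian motion from lines, and the invariance of that process under inversion (see Takenaka, 1977). The first-order term of our main lemma is, after inversion, a form of the mean-width bound for distance energies in Carando et al. (2015, Proposition 2.9), which builds on Alexander and Stolarsky (1974) and Hinrichs et al. (2011). We extend it to all tensor powers, which lets us treat every range at once.

Section 2 describes the sampling design, Section 3 the model, and Section 4 the procedures being compared. The theorems are stated in Section 5 and applied to the two OCO-2 tasks in Section 6. Section 7 discusses the assumptions. All proofs are in the Supplementary Material.

## 2 OCO-2 Sampling Design

Each cross-track consists of eight footprints, and the soundings of one footprint lie along a line. The footprints have different means and error covariances. As in the asymptotic framework of Chang et al., we treat locations as points of $\mathbb R^2$, and we use Euclidean distance.

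Let $s_0$ be a missing location and let $s_1,\dots,s_N$ be the observed locations, all distinct. Write $p_i$ for the footprint of $s_i$ and $d_i=|s_i-s_0|$. Two conditions describe the removal of whole cross-tracks.

- **(D.1)** The locations $s_0,s_1,s_2$ have the same footprint, and $s_0$ lies on the segment from $s_1$ to $s_2$.
- **(D.2)** No observed location lies strictly between the two lines perpendicular to this segment at $s_1$ and $s_2$.

Outside this strip the number and arrangement of observations are unrestricted. Oblique cross-tracks can violate (D.2), and are covered by Theorem 5.2(b).

For any design, define the *inverted locations* and their convex hull by
$$
y_i=\frac{s_i-s_0}{|s_i-s_0|^2},\qquad K=\operatorname{conv}\{0,y_1,\dots,y_N\}.
$$
Let $P$ be the perimeter of $K$, a segment being counted twice.

## 3 Geospatial Functional Model

### 3.1 Functional Data

A spectrum recorded at $m$ wavelengths is a vector
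$$
r(s_i)=\mu_{p_i}(s_i)+Z(s_i)+\epsilon_i\in\mathbb R^m,\qquad i=0,\dots,N,
$$
where each $\mu_p$ is affine in location and $Z$ is a centered random field. The errors are centered, mutually uncorrelated and uncorrelated with $Z$. The covariance of $\epsilon_i$ is an arbitrary matrix $R_{p_i}$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

### 3.2 Spatial Dependence

- **(A.1)** For a finite measure $M$ on $(0,\infty]$ with values in the symmetric positive semidefinite matrices,
$$
\operatorname{Cov}\{Z(s),Z(s')\}=\int e^{-a|s-s'|}\,M(da).
$$
At $a=\infty$ the integrand means $I(s=s')$.

The matrix semivariogram is $\Gamma(h)=\int(1-e^{-ah})M(da)$. The fitted model of Chang et al. corresponds to $M=\sum_k\sigma_k^2\phi_k\phi_k^{\rm T}\delta_{a_k}$, with $a_k=\infty$ for a score without spatial dependence. By Bernstein's theorem, (A.1) also allows any completely monotone score covariance that vanishes at infinity, including Matérn covariances of smoothness at most $1/2$. Different scores may be cross-correlated.

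### 3.3 Mixing Process of Water and Land

Let $f_l=\mu_l+Z_l$ and $f_w=\mu_w+Z_w$ be land and water fields satisfying (A.1), with semivariograms $\Gamma_l,\Gamma_w$. They are observed with error on disjoint finite sets $\mathcal S_l,\mathcal S_w$. At one further location $s_0$ we observe
$$
r_0=\alpha f_l(s_0)+(1-\alpha)f_w(s_0)+\epsilon_0,
$$
where $\alpha$ is the land fraction.

## 4 Estimation and Prediction

### 4.1 Oracle Prediction and Interpolation

As in the validation study of Chang et al., the target is the measured spectrum $r(s_0)$. Let $\Sigma^*$ be the error covariance of its best affine predictor, which uses all wavelengths at all observed locations and knows every parameter. Every affine predictor $\hat r$ satisfies
$$
{\rm E}\{\hat r-r(s_0)\}\{\hat r-r(s_0)\}^{\rm T}\succeq\Sigma^*. \tag{1}
$$
If the spectra are jointly Gaussian, (1) holds for every measurable predictor with finite risk, including kriging with estimated components and variograms. A matrix inequality of this kind covers all quadratic losses with fixed weights.

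Given two observed locations, labeled $s_1$ and $s_2$, define
$$
\hat r=\lambda_1r(s_1)+\lambda_2r(s_2),\qquad \lambda_1=\frac{d_2}{d_1+d_2},\quad \lambda_2=\frac{d_1}{d_1+d_2}. \tag{2}
$$
Under (D.1) this is linear interpolation along the track. It is unbiased, and we denote its error covariance by $\Sigma^{\rm lin}$.

For a general design we propose the following *diameter rule*.

1. Find two points of $\{0,y_1,\dots,y_N\}$ at maximal distance, breaking ties arbitrarily.
2. If they are $0$ and $y_i$, predict by $r(s_i)$.
3. If they are $y_i$ and $y_j$, apply (2) to $s_i$ and $s_j$.

Denote its mean squared error matrix by $\Sigma^{\rm diam}$. The weights depend only on the locations. Under (D.1)–(D.2) the rule is linear interpolation.

### 4.2 Land Fraction Estimation

Let $r_l,r_w$ be the spectra observed at locations $s_l\in\mathcal S_l$ and $s_w\in\mathcal S_w$ of the same footprint as $s_0$, at distances $d_l,d_w$ from it. Write $R=R_{p_0}$. For a positive definite matrix $W$, let $\hat\alpha_W$ be
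$$
\frac{(r_0-r_w)^{\rm T}W(r_l-r_w)}{(r_l-r_w)^{\rm T}W(r_l-r_w)}
$$
truncated to $[0,1]$. With $W=I$ and the nearest such locations, this is the interpolation benchmark of Chang et al. Put
$$
\Omega_\alpha=2\alpha^2\Gamma_l(d_l)+2(1-\alpha)^2\Gamma_w(d_w)+\{1+\alpha^2+(1-\alpha)^2\}R .
$$
The *weighted nearest-neighbor estimator* $\hat\alpha$ is $\hat\alpha_W$ with $W=\Omega_{\hat\alpha_I}^{-1}$. It uses three spectra and treats the three matrices in $\Omega_\alpha$ as known.

## 5 Theoretical Results

### 5.1 A Geometric Lower Bound

**Theorem 5.1.** *Under (A.1), for every design,*
$$
\Sigma^*\succeq R_{p_0}+\Gamma(4/P).
$$

*Remark:* The whole design enters through the single distance $4/P$, which is computed from a convex hull. Equality holds for one noise-free observation of a scalar exponential field, so the constant 4 cannot be increased.

### 5.2 Theoretical Results for Imputation

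The next theorem is our main result.

**Theorem 5.2.** *Assume (A.1) and (D.1).*

*(a) Under (D.2),*
$$
\Sigma^{\rm lin}\preceq(1+\lambda_1^2+\lambda_2^2)\,\Sigma^*.
$$
*On every such design, equality holds when $M=0$.*

*(b) Without (D.2),*
$$
\Sigma^{\rm lin}\preceq2\max\Big\{1,\frac{3P}{10}\,\frac{d_1d_2}{d_1+d_2}\Big\}\Sigma^*.
$$

*Remark:* The constant in (a) is free of the ranges, the gap width, the sampling density, the noise level and the number of wavelengths. For oblique cross-tracks, suppose the empty strip is bounded by parallel lines through $s_1$ and $s_2$ whose normal makes an angle $\varphi$ with the track. The inverted locations then lie in two discs through the origin, and $P\le\pi(d_1^{-1}+d_2^{-1})/\cos\varphi$. Part (b) gives the constant $\max\{2,\,3\pi/(5\cos\varphi)\}$.

**Theorem 5.3.** *(a) Assume (A.1), with the same mean and error covariance at all locations. Then $\Sigma^{\rm diam}\preceq2\Sigma^*$ for every design.*

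*(b) For every $N\ge1$ and $C<2$ there are a design with $N$ observations and two scalar, centered, noise-free Gaussian exponential models such that no measurable predictor has mean squared error at most $C\Sigma^*$ in both.*

*Remark:* In the worst case over designs, not knowing the covariance therefore costs exactly a factor 2. Estimating it from the data cannot improve this guarantee, and two observations suffice to achieve it.

### 5.3 Theoretical Results for Land Fraction Estimation

Let $P_l,P_w$ be the perimeters defined in Section 2 for $\mathcal S_l$ and $\mathcal S_w$ separately. We assume the following.

- **(C.1)** The two fields and all errors are independent and Gaussian, and $R$ is positive definite.
- **(C.2)** $P_ld_l\le4$ and $P_wd_w\le4$.
- **(C.3)** $\mu_l(s_l)=\mu_l(s_0)$, $\mu_w(s_w)=\mu_w(s_0)$, and $\mu_l(s_0)-\mu_w(s_0)=b\Delta$. The vector $\Delta\ne0$, the design and the covariances stay fixed as $b\to\infty$.

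The first part of (C.2) holds if all land locations lie on or beyond a line through $s_l$ whose normal is within $\arccos(\pi/4)\approx38^\circ$ of $s_l-s_0$. The same applies to water.

**Theorem 5.4.** *Assume (C.1)–(C.3) in the model of Section 3.3, and let $\sigma^2(\alpha)=(\Delta^{\rm T}\Omega_\alpha^{-1}\Delta)^{-1}$. Then $b^2{\rm E}_\alpha(\hat\alpha-\alpha)^2\to\sigma^2(\alpha)$ locally uniformly on $(0,1)$. Every estimator $\tilde\alpha$ based on $r_0$ and all the pure soundings, even one that knows all parameters except $\alpha$, satisfies*
$$
\lim_{\delta\downarrow0}\liminf_{b\to\infty}\sup_{|\alpha-\alpha_0|\le\delta}b^2{\rm E}_\alpha(\tilde\alpha-\alpha)^2\ge\tfrac12\sigma^2(\alpha_0),\qquad 0<\alpha_0<1 .
$$

## 6 Applications to the OCO-2 Tasks

### 6.1 Radiance Imputation

A validation study pools errors over the deleted region. The best constant for this comparison is also explicit.

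**Corollary 6.1.** *Assume (A.1) and (D.2). Let $g$ missing locations, all of the same footprint as $s_1$ and $s_2$, divide the segment between them into $g+1$ equal parts. Their error covariances satisfy*
$$
\sum_{j=1}^g\Sigma_j^{\rm lin}\preceq\frac{5g+4}{3g+3}\sum_{j=1}^g\Sigma_j^*,
$$
*with equality when $M=0$.*

The inequality can be summed over footprints. By (1), it gives the following limits for affine methods, and for all methods under Gaussianity.

| Cross-tracks removed | 1 | 2 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| Largest ratio of mean squared errors | $3/2$ | $14/9$ | $8/5$ | $44/27$ | $5/3$ |
| Largest reduction in root mean squared error | 18.4% | 19.8% | 20.9% | 21.7% | 22.5% |

The table applies to errors scaled by any fixed quantities for each footprint and wavelength, such as regional mean radiances. Chang et al. divide by the observed radiance and average square roots, so their criterion is related to ours but is not identical.

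### 6.2 Land Fraction Correction

The unmixing estimator of Chang et al. kriges the land and water spectra and then applies ordinary least squares. Theorem 5.4 limits the gain from spatial prediction once the wavelengths are suitably weighted. The gain from weighting has no such limit, as the usual comparison of ordinary and generalized least squares shows.

Take $m=2$, $Z_l=Z_w=0$, $R=\operatorname{diag}(1,\varepsilon)$ and $\Delta=(1,1)^{\rm T}$. Even with the exact land and water spectra, ordinary least squares has limiting scaled risk $(1+\varepsilon)/4$. The three-spectrum estimator $\hat\alpha$ has $\sigma^2(\alpha)\le2\varepsilon$. Their ratio is unbounded as $\varepsilon\to0$.

## 7 Discussion

Within the Gaussian exponential model, linear interpolation across a perpendicular gap already has more than three quarters of the best possible efficiency, measured by pooled root mean squared error. A substantially larger gain requires additional information or a departure from that setting. Three restrictions are essential.

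First, the covariance class matters. A Gaussian field with covariance $e^{-h^2}$ is mean-square analytic. Sufficiently many noise-free observations beside a fixed gap predict it inside the gap with arbitrarily small error.

Second, Gaussianity cannot simply be dropped when nonlinear predictors are allowed. Consider a $\pm1$ field with a symmetric random sign that flips across each line of an isotropic Poisson line process, a variant of the mosaic of Switzer (1965). Its covariance is exponential. Its values on a countable dense subset of a half-plane almost surely determine every line, and hence the whole field. By martingale convergence, finite designs satisfying (D.1)–(D.2) then allow arbitrarily small error.

Third, our ratios concern the measured spectrum. For the noise-free spectrum, Theorem 5.1 still gives the lower bound $\Gamma(4/P)$, but averaging out the errors can give an unbounded relative gain. We have not determined the best constant for oblique gaps, or for smoother Matérn fields.

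---

# Supplementary Material

## S.1 Technical Proofs

Translate so that $s_0=0$. For a scalar noise-free field with covariance $e^{-a|s-s'|}$, let $v(a)$ be the simple kriging variance at $s_0$, and let $V(a)$ be the error variance of (2). Put
$$
\omega=\lambda_1\lambda_2\le\tfrac14,\qquad \kappa=1+\lambda_1^2+\lambda_2^2=2(1-\omega),\qquad S_n=\lambda_1^n+\lambda_2^n .
$$
Label the two locations so that $d_1\le d_2$, and let $d_{12}=|s_1-s_2|$. Then
$$
V(a)=\kappa-2\lambda_1e^{-ad_1}-2\lambda_2e^{-ad_2}+2\omega e^{-ad_{12}}. \tag{S.1}
$$
Whenever (2) is unbiased and its two observations have error covariance $R_{p_0}$, its error covariance is
$$
\kappa R_{p_0}+\int V(a)\,M(da). \tag{S.2}
$$
We prove scalar inequalities for finite $a$. They extend to $a=\infty$ by taking limits.

### S.1.1 The geometric lower bound

**Lemma S.1.** *Under (A.1), $\Sigma^*\succeq R_{p_0}+\int v(a)M(da)$.*

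*Proof.* Let $C_a=(e^{-a|s_i-s_j|})_{0\le i,j\le N}$, and let $e_0$ be the coordinate vector of index 0. The definition of $v(a)$ gives $C_a\succeq v(a)e_0e_0^{\rm T}$. Hence the covariance of the stacked spectra satisfies
$$
\int C_a\otimes M(da)+\operatorname{diag}(R_{p_0},\dots,R_{p_N})\succeq e_0e_0^{\rm T}\otimes\Big\{R_{p_0}+\int v(a)M(da)\Big\}.
$$
Multiply on the left by $(I,-H_1,\dots,-H_N)$ and on the right by its transpose, where the $H_i$ are the coefficient matrices of the best affine predictor. ∎

Let $u_\theta=(\cos\theta,\sin\theta)$. Parametrize the lines $\{y:\langle y,u_\theta\rangle=\tau\}$ by $\theta\in[0,2\pi)$ and $\tau>0$, with measure $\nu=\frac14\,d\theta\,d\tau$. The lines separating $y_i$ from the origin form the set
$$
L_i=\{(\theta,\tau):0<\tau<\langle y_i,u_\theta\rangle\}.
$$
Define $A_0=1$ and $A_n=\nu^{\otimes n}(\bigcup_iL_i^n)$, where $L_i^n$ is the Cartesian power.

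**Lemma S.2.** *For all $a,d>0$,*
$$
1-v(a)\le e^{-2ad}\sum_{n\ge0}\frac{(ad^2)^nA_n}{n!}.
$$

*Proof.* Direct integration gives $\nu(L_i)=|y_i|/2$. The sections of $L_i\triangle L_j$ in two opposite directions $\pm u_\theta$ have total length $|\langle y_i-y_j,u_\theta\rangle|$, so $\nu(L_i\triangle L_j)=|y_i-y_j|/2$. Therefore
$$
\nu(L_i\cap L_j)=\tfrac14(|y_i|+|y_j|-|y_i-y_j|).
$$
Inversion satisfies $|y_i|=1/d_i$ and $|y_i-y_j|=|s_i-s_j|/(d_id_j)$. It follows that $\psi_i=2d_i\mathbf 1_{L_i}$ is a probability density with respect to $\nu$, and
$$
k_{ij}:=\int\psi_i\psi_j\,d\nu=d_i+d_j-|s_i-s_j| .
$$
For real $b_1,\dots,b_N$ with sum $T$, the function $\sum_ib_i\psi_i^{\otimes n}$ has integral $T$ and vanishes outside a set of measure $A_n$. The Cauchy–Schwarz inequality gives $\sum_{i,j}b_ib_jk_{ij}^n\ge T^2/A_n$, which also holds for $n=0$. Summing over $n$,
$$
\sum_{i,j}b_ib_je^{ak_{ij}}\ge GT^2,\qquad G=\sum_{n\ge0}\frac{a^n}{n!A_n}.
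$$
For a linear predictor with weights $c_i$, take $b_i=c_ie^{-ad_i}$. Its error variance is
$$
1-2T+\sum_{i,j}b_ib_je^{ak_{ij}}\ge1-2T+GT^2\ge1-1/G .
$$
Thus $1-v(a)\le1/G$. A second application of Cauchy–Schwarz completes the proof:
$$
e^{2ad}=\Big\{\sum_n\frac{(ad)^n}{n!}\Big\}^2\le G\sum_n\frac{(ad^2)^nA_n}{n!}.\qquad∎
$$

*Proof of Theorem 5.1.* Cauchy's perimeter formula states that $P=\int_0^{2\pi}\max_{y\in K}\langle y,u_\theta\rangle\,d\theta$. Hence $A_1=P/4$, and clearly $A_n\le A_1^n$. Lemma S.2 with $d=4/P$ gives
$$
v(a)\ge1-e^{-4a/P}. \tag{S.3}
$$
Now apply Lemma S.1. ∎

### S.1.2 Linear interpolation across a gap

We will compare two power series coefficient by coefficient, using the following inequality.

**Lemma S.3.** *For $0<\rho\le1$, let $B=(1+\rho+\rho^2)/(1+\rho)$ and*
$$
x_1=1-\tfrac3{14}\rho,\qquad x_2=1-\rho+\tfrac{11}{14}\rho^2,\qquad x_3=1-\rho+\tfrac27\rho^2 .
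$$
*Then $U_n=x_1^n+x_2^n-x_3^n$ satisfies $BU_n\le1+\rho^{n+1}$ for all $n\ge1$.*

*Proof.* Note that $0<x_3\le x_2\le x_1\le1$ and $x_2-x_3=\rho^2/2$. For $n=1$,
$$
\frac{14(1+\rho)}{\rho}(1+\rho^2-BU_1)=3-4\rho+10\rho^2-7\rho^3\ge3-4\rho+3\rho^2>0 .
$$
For $n=2$ we have $196U_2=196-84\rho+205\rho^2-196\rho^3+105\rho^4$. Therefore
$$
\begin{aligned}
\frac{196(1+\rho)}{\rho}(1+\rho^3-BU_2)&=84-317\rho+271\rho^2+82\rho^3+91\rho^4-105\rho^5\\
&\ge84-317\rho+271\rho^2+68\rho^3\\
&\ge84-334\rho+339\rho^2>0 .
\end{aligned}
$$
The last line uses $\rho^3\ge\rho^2-\rho/4$ and $334^2<4\cdot84\cdot339$.

Suppose the claim holds for some $n\ge2$. We have
$$
U_{n+1}=x_1U_n-(x_1-x_2)(x_2^n-x_3^n)+\tfrac12\rho^2x_3^n\le x_1U_n+\tfrac12\rho^2x_3^2,
$$
and consequently
$$
\frac{BU_{n+1}-1-\rho^{n+2}}{\rho}\le-\frac3{14}+\rho^n\Big(1-\frac{17}{14}\rho\Big)+\frac12B\rho x_3^2. \tag{S.4}
$$
Since $n\ge2$, the middle term is at most $\frac4{27}(\frac{14}{17})^2<0.101$. We bound the last term in two cases.

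- If $\rho\le1/2$, then $B\le7/6$ and $x_3\le e^{-\rho}$. Hence $B\rho x_3^2\le7/(12e)<0.222$.
- If $\rho\ge1/2$, then $Bx_3\le(1+\rho/2)x_3=1-\frac12\rho-\frac3{14}\rho^2+\frac17\rho^3$. This polynomial decreases on $[0,1]$ and equals $5/7$ at $\rho=1/2$. The cubic $\rho x_3$ is maximized on $[0,1]$ at $(7-\sqrt7)/6$, where it is below $0.31$. Again $B\rho x_3^2<0.222$.

Since $0.101+0.111<3/14$, the right side of (S.4) is negative. ∎

*Proof of Theorem 5.2(a).* Rotate and rescale so that $s_1=(1,0)$ and $s_2=(-1/\rho,0)$, where $\rho=d_1/d_2=\lambda_2/\lambda_1$. By (D.2), every $y_i$ lies in one of the two discs whose diameters join the origin to $(1,0)$ and to $(-\rho,0)$. Thus every $L_i$ is contained in one of
$$
\Lambda_1=\{\tau<(1+\cos\theta)/2\},\qquad \Lambda_2=\{\tau<\rho(1-\cos\theta)/2\}.
$$
With $c=\pi/4$, we have $\nu(\Lambda_1)=c$, $\nu(\Lambda_2)=c\rho$, and
$$
\nu(\Lambda_1\cap\Lambda_2)\ge\frac\rho8\int_0^{2\pi}(1-|\cos\theta|)\,d\theta=(c-\tfrac12)\rho .
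$$
By inclusion–exclusion,
$$
A_n\le\nu^{\otimes n}(\Lambda_1^n\cup\Lambda_2^n)\le c^n+(c\rho)^n-\{(c-\tfrac12)\rho\}^n .
$$
The right side is nondecreasing in $c\ge1/2$, so we may replace $\pi/4$ by $c=11/14$. Lemma S.2 with $d=1$ gives
$$
1-v(a)\le e^{-2a}\{e^{ca}+e^{c\rho a}-e^{(c-1/2)\rho a}\}.
$$
Set $z=a/\rho$. In the notation of Lemma S.3, this reads
$$
e^{(1+\rho)z}\{1-v(a)\}\le e^{x_1z}+e^{x_2z}-e^{x_3z}=1+\sum_{n\ge1}U_n\frac{z^n}{n!}.
$$
On the other hand, $2\lambda_1/\kappa=1/B$, so (S.1) gives
$$
e^{(1+\rho)z}\Big\{1-\frac{V(a)}\kappa\Big\}=\frac1B\Big(e^z+\rho e^{\rho z}-\frac\rho{1+\rho}\Big)=1+\sum_{n\ge1}\frac{1+\rho^{n+1}}B\,\frac{z^n}{n!}.
$$
Lemma S.3 now yields
$$
V(a)\le\kappa\,v(a). \tag{S.5}
$$
Together with (S.2) and Lemma S.1, this proves $\Sigma^{\rm lin}\preceq\kappa\Sigma^*$. If $M=0$, then $\Sigma^*=R_{p_0}$ and $\Sigma^{\rm lin}=\kappa R_{p_0}$. ∎

*Proof of Corollary 6.1.* Fix $x=ad_{12}$ and let the target move along the segment. By (S.1),
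$$
e^x\Big(1-\frac V\kappa\Big)=1+\sum_{n\ge1}\frac{S_{n+1}}{1-\omega}\,\frac{x^n}{n!}.
$$
For $\lambda_1>\lambda_2$ and $n\ge1$,
$$
\frac{dS_{n+1}}{d\omega}=-(n+1)\frac{\lambda_1^n-\lambda_2^n}{\lambda_1-\lambda_2}\le-2\lambda_1^{n-1}\le-2S_{n+1}.
$$
Since $1/(1-\omega)\le4/3$, each ratio $S_{n+1}/(1-\omega)$ decreases in $\omega$. So $V/\kappa$ increases in $\omega$, while $\kappa$ decreases.

Index the $g$ targets by $j$. Chebyshev's sum inequality for oppositely ordered sequences and (S.5) give
$$
\sum_jV_j(a)\le\bar\kappa\sum_j\frac{V_j(a)}{\kappa_j}\le\bar\kappa\sum_jv_j(a),\qquad
\bar\kappa=1+\frac2g\sum_{j=1}^g\frac{j^2}{(g+1)^2}=\frac{5g+4}{3g+3}.
$$
The measurement errors contribute $g\bar\kappa R_{p_0}$ to $\sum_j\Sigma_j^{\rm lin}$. Integrating against $M$ and applying Lemma S.1 proves the inequality. The case $M=0$ gives equality. ∎

### S.1.3 General designs

**Lemma S.4.** *Suppose $d_{12}\ge d_2\ge d_1$, and put $t=d_1d_2/d_{12}$. Then $V(a)\le2(1-e^{-6at/5})$.*

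*Proof.* Let $x=a(d_1+d_2)$, $c=d_{12}/(d_1+d_2)\le1$ and $\beta=6\omega/5$. Define
$$
F(u)=\lambda_1e^{-\lambda_2x}+\lambda_2e^{-\lambda_1x}+\omega(1-e^{-ux}).
$$
By (S.1), the claim is that $F(c)\ge e^{-\beta x/c}$.

First consider $u=1$. We have $e^xF(1)=\sum_nf_nx^n/n!$, with $f_0=1$ and $f_n=S_{n+1}+\omega$ for $n\ge1$. Since $\omega\le1/4$,
$$
f_1=1-\omega\ge1-\beta,\qquad f_2=1-2\omega\ge(1-\beta)^2 .
$$
For $n\ge2$, the recursion $S_{n+1}=S_n-\omega S_{n-1}$ and the bound $S_{n-1}\le1$ give $f_n\ge S_n$. Hence $f_{n+1}=f_n-\omega S_n\ge(1-\omega)f_n$. It follows that $f_n\ge(1-\beta)^n$ for all $n$, and so $F(1)\ge e^{-\beta x}$.

If $c^2\le\beta$, then $\beta x/c\ge cx=ad_{12}\ge ad_2$. Therefore $F(c)\ge e^{-ad_2}\ge e^{-\beta x/c}$.

If $c^2>\beta$, then for $u\in[c,1]$,
$$
\frac d{du}\{F(u)-e^{-\beta x/u}\}=\omega xe^{-ux}-\frac{\beta x}{u^2}e^{-\beta x/u}\le0,
$$
because $\beta/u^2\ge\omega$ and $\beta/u\le u$. The inequality at $u=1$ thus implies the one at $u=c$. ∎

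*Proof of Theorem 5.2(b).* Here $t=d_1d_2/(d_1+d_2)$. The function $h\mapsto1-e^{-ah}$ is increasing and concave, and vanishes at zero. Lemma S.4 and (S.3) therefore give $V(a)\le2\max\{1,3Pt/10\}\,v(a)$. Since $\kappa\le2$, the result follows from (S.2) and Lemma S.1. ∎

*Proof of Theorem 5.3.* (a) Let $D$ be the diameter of $K$. Every width of $K$ is at most $D$, so Cauchy's formula gives $P\le\pi D$. Since $4/\pi>6/5$, (S.3) implies
$$
v(a)\ge1-e^{-6a/(5D)}.
$$
If the rule selects one location, that location is at distance $1/D$ from $s_0$. The scalar error variance is then $2(1-e^{-a/D})\le2v(a)$.

If the rule selects two locations, then $D=d_{12}/(d_1d_2)\ge|y_1|=1/d_1$, so $d_{12}\ge d_2$. Lemma S.4 applies with $t=1/D$ and gives $V(a)\le2v(a)$.

In both cases the rule is unbiased and the measurement errors contribute at most $2R_{p_0}$. Lemma S.1 completes the proof.

(b) We may assume $C\ge1$. Put $s_1$ at distance 1 from $s_0$. Place any remaining locations at distance at least $T$ from these two and from one another. Consider the unit-variance models with $a=\delta$ and $a=1/\delta$, where $0<\delta<1$.

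Let $q_a$ be the density of the data $x\in\mathbb R^N$, and let $h_a(x)$ be the conditional mean of the target. A predictor $h$ has risk $v(a)+\int(h-h_a)^2q_a$. Suppose this is at most $Cv(a)$ in both models. Since $v(\delta)\le2\delta$ and $v(1/\delta)\le1$, the triangle inequality gives
$$
\Big\{\int(h_\delta-h_{1/\delta})^2\min(q_\delta,q_{1/\delta})\Big\}^{1/2}\le\sqrt{C-1}\,(1+\sqrt{2\delta}).
$$
As $T\to\infty$, both densities converge pointwise to the standard normal density, and $h_a(x)\to e^{-a}x_1$. By Fatou's lemma, the left side has lower limit at least $e^{-\delta}-e^{-1/\delta}$. For $C<2$, the inequality therefore fails if we first take $\delta$ small and then $T$ large. These choices do not depend on $h$. ∎

### S.1.4 Land fraction estimation

*Proof of Theorem 5.4.* Write
$$
\eta_\alpha=r_0-\alpha r_l-(1-\alpha)r_w,\qquad r_l-r_w=b\Delta+\zeta .
$$
By (C.3), $\eta_\alpha$ and $\zeta$ are centered Gaussian vectors that do not involve $b$. Moreover, $\eta_\alpha$ is affine in $\alpha$ and has covariance $\Omega_\alpha$. Before truncation, the error of $\hat\alpha_W$ is
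$$
\frac{\eta_\alpha^{\rm T}W(b\Delta+\zeta)}{(b\Delta+\zeta)^{\rm T}W(b\Delta+\zeta)}.
$$
The matrices $I$ and $\Omega_u^{-1}$, $u\in[0,1]$, form a compact set of positive definite matrices. Use the last display when $|\zeta|\le b|\Delta|/2$, and use $|\hat\alpha_W-\alpha|\le1$ otherwise. This gives, uniformly over that set,
$$
b|\hat\alpha_W-\alpha|\le C(|\eta_\alpha|+|\zeta|). \tag{S.6}
$$
Let the true fractions $\alpha_b$ tend to $\alpha\in(0,1)$. By (S.6), $\hat\alpha_I\to\alpha$ almost surely, and hence
$$
b(\hat\alpha-\alpha_b)\to\frac{\eta_\alpha^{\rm T}\Omega_\alpha^{-1}\Delta}{\Delta^{\rm T}\Omega_\alpha^{-1}\Delta}\quad\text{almost surely}.
$$
The limit has variance $\sigma^2(\alpha)$. Dominated convergence, justified by (S.6), proves the first assertion.

For the lower bound, let $\tilde f_q$ and $Q_q$, $q\in\{l,w\}$, be the conditional mean and covariance of $f_q(s_0)$ given the pure soundings. Theorem 5.1, with the target's error covariance subtracted from both sides, and (C.2) give
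$$
Q_q\succeq\Gamma_q(4/P_q)\succeq\Gamma_q(d_q).
$$
Given the pure soundings, $r_0$ is Gaussian with mean $\alpha\tilde f_l+(1-\alpha)\tilde f_w$ and covariance
$$
\Xi_\alpha=\alpha^2Q_l+(1-\alpha)^2Q_w+R\succeq\tfrac12\Omega_\alpha .
$$
The law of the pure soundings does not depend on $\alpha$. The Fisher information in all the data is therefore
$$
\mathcal I_b(\alpha)={\rm E}(\tilde f_l-\tilde f_w)^{\rm T}\Xi_\alpha^{-1}(\tilde f_l-\tilde f_w)+\tfrac12\operatorname{tr}\{(\Xi_\alpha^{-1}\partial_\alpha\Xi_\alpha)^2\}\le\frac{2b^2}{\sigma^2(\alpha)}+O(1),
$$
uniformly in $\alpha\in[0,1]$.

The van Trees inequality (Gill and Levit, 1995) applies to this smooth Gaussian family with any absolutely continuous prior density that vanishes at the endpoints of its interval. It bounds the Bayes quadratic risk below by the reciprocal of the sum of the average Fisher information and the prior's information. The squared-cosine prior on $[\alpha_0-\delta,\alpha_0+\delta]\subset(0,1)$ has information $\pi^2/\delta^2$. Thus
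$$
\sup_{|\alpha-\alpha_0|\le\delta}{\rm E}_\alpha(\tilde\alpha-\alpha)^2\ge\Big\{\sup_{|\alpha-\alpha_0|\le\delta}\mathcal I_b(\alpha)+\frac{\pi^2}{\delta^2}\Big\}^{-1}.
$$
Multiply by $b^2$, let $b\to\infty$, and then let $\delta\downarrow0$. Continuity of $\sigma^2$ gives the result. ∎
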